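# Communication Compression Can Accelerate Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression is normally treated as a trade: messages get shorter, and one hopes that the number of iterations does not grow much. The difference compression algorithm DCD-PSGD of Tang et al. (2018) has an unusual feature, namely that a node applies the compressed update to its *own* model. This raises a question: *can a lossy compressor make DCD-PSGD converge in fewer iterations than lossless communication?*

We show that it can. We keep the update rule, the constant step size and the unbiased sparsifier, and choose how the sparsifier's coins are correlated. With lossless messages or independent coins, the worst-case error after $T$ iterations is $\Omega((\delta T)^{-2/3})$, where $\delta$ is the spectral gap. If neighbors take turns, the corresponding term drops to $O((\sqrt\delta\,T)^{-4/5})$. A second schedule, which sends half of the coordinates per iteration, attains
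$$O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{\log (nT/\delta)}{\sqrt\delta\,T}\Big)$$
for nonconvex objectives on $n$ nodes. Earlier methods reach this rate through momentum buffers, inner gossip loops and gradient accumulation. Here a node stores only its model and the replicas of its neighbors' models.

## 1 Introduction

Analyses of compressed decentralized training take the uncompressed method as the ideal to be approached. Tang et al. [1] set this pattern by showing that DCD-PSGD retains the leading rate of decentralized parallel SGD (D-PSGD) under mild compression. They assume that the compressor is unbiased, and that its randomness is independent across nodes and iterations.

Independence looks like a technical convenience, but it is costly. The sparsifier of [1] multiplies each surviving coordinate by the inverse of its survival probability. A node in DCD-PSGD therefore alternates between standing still and overshooting. When the overshoots occur at independent times, they are noise. When neighbors overshoot in turn, they perform successive over-relaxation, and the differences between neighboring models act as momentum.

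**Problem Formulation.** A connected network of $n\ge2$ nodes solves
$$\min_{x\in\mathbb R^N} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Node $i$ draws one stochastic gradient of $f_i$ per iteration. The functions are smooth and may be nonconvex. All nodes start at the same point $x_0$.

**Summary of Technical Contributions.** We prove a lower bound for lossless communication and all independent unbiased compressors (Theorem 1). We then give two couplings of the sparsifier's coins that beat it (Theorems 2 and 4). On an even ring, the topology of the experiments in [1], the results for exact gradients are as follows.

| Messages in DCD-PSGD | Iterations to reach squared gradient norm $\varepsilon$ |
|---|---|
| Lossless or independently compressed, any symmetric $W$ and constant step | $\Omega(n^2\varepsilon^{-3/2})$ |
| Half of the coordinates, staggered | $O(n\,\varepsilon^{-5/4})$ |
| Half of the coordinates, staggered with bursts | $O(n\,\varepsilon^{-1}\log(n/\varepsilon))$ |

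Both couplings retain linear speedup with stochastic gradients. With node-dependent weights, the second applies to every connected graph (Corollary 5). Its rate is then within a logarithm of the general lower bound of [9].

**Definitions and notations.**

- $x_t^{(i)}$ is the model of node $i$ at iteration $t$, and $\mathcal E_t=\frac1n\sum_i\mathbb E\|\nabla f(x_t^{(i)})\|^2$.
- $f^*=\inf f$, and $\Delta>0$ is an upper bound on $f(x_0)-f^*$.
- $\mathbf 1$ is the all-ones vector, and $A^\dagger$ is the pseudoinverse of $A$.
- $\lesssim$ hides absolute constants unless we say otherwise.

## 2 Related work

**Decentralized SGD.** Linear speedup for D-PSGD is due to Lian et al. [2]. Koloskova et al. [3] sharpened the rate and used quadratic examples to show that heterogeneity slows the method. Our Theorem 1 adapts such an example to compressed messages.

**Compressed decentralized algorithms.** Zhang et al. [4] weakened the condition that [1] places on the compression noise. CHOCO-SGD [5], CEDAS [6] and CED-EF [7] use additional state to accommodate general compressors. These works bound the loss caused by compression. We know of no earlier result in which compression lowers the worst-case iteration count of a decentralized method.

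**Accelerated decentralized algorithms.** DSMT [8] combines momentum tracking with Chebyshev acceleration. Lu and De Sa [9] proved the general nonconvex lower bound and attained it with a non-gossip protocol. Their gossip method DeTAG is within a logarithm of it; see also [10]. All of these methods keep auxiliary vectors.

**Correlated compression.** Permutation compressors [11] correlate masks across workers to reduce the variance at a server. Markovian compressors [12] correlate masks in time, with guarantees weaker than those for independent masks.

**Over-relaxation.** The square-root speedup of successive over-relaxation for linear systems is due to Young [13], and to Kahan for general orderings (see [14]). Its link to two-term recurrences is in [15]. Lemma 6 expresses this classical speedup in a form that tolerates inputs, using a corrected energy as in hypocoercivity arguments. Lemma 7 rests on the identity behind Adler's over-relaxed sampler [16]. Loizou and Richtárik [17] observed experimentally that over-relaxation can help randomized gossip. The tree weights in Corollary 5 follow an idea of Olesker-Taylor and Zanetti [18].

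## 3 Preliminary: difference compression D-PSGD (DCD-PSGD)

At iteration $t$, node $i$ draws a stochastic gradient $g_t^{(i)}$ at $x_t^{(i)}$ and computes
$$z_t^{(i)}=\sum_jW_{ij}x_t^{(j)}-x_t^{(i)}-\frac{\gamma}{d_i}g_t^{(i)},\qquad x_{t+1}^{(i)}=x_t^{(i)}+C_t^{(i)}(z_t^{(i)}).\tag{1}$$
It sends $C_t^{(i)}(z_t^{(i)})$ to its neighbors, which keeps their replicas exact. For $d_i\equiv1$ and symmetric $W$, this is Algorithm 1 of [1]. If, in addition, $C$ is the identity, it is D-PSGD. We use unequal weights $d_i$ only to handle irregular graphs.

Our compressor is the sparsifier of [1, footnote 2] with $p=1/k$. Each coordinate is multiplied by $k$ with probability $1/k$ and set to zero otherwise. In the first case we say that the node *fires* that coordinate.

## 4 Coupled sparsification algorithms

**Assumption 1.**

1. **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.
2. **Bounded variance.** Given the past and the masks, the $g_t^{(i)}$ are independent across nodes, with mean $\nabla f_i(x_t^{(i)})$ and variance at most $\sigma^2$.
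3. **Bounded heterogeneity.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

We first record the barrier to be beaten.

**Theorem 1.** *Let $d_i\equiv1$, and let $W$ be symmetric and stochastic with second largest eigenvalue $1-g$, where $g\in(0,1]$. For all $L,\Delta,\zeta,\gamma>0$ and $T\ge1$, there is a quadratic problem satisfying Assumption 1 with $\sigma=0$ and the following property. For every compressor with $\mathbb E[C_t^{(i)}(z_t^{(i)})\mid\text{past}]=z_t^{(i)}$, including the identity,*
$$\min_{0\le t\le T}\mathcal E_t\gtrsim\min\Big\{L\Delta,\ \zeta^2,\ \Big(\frac{L\Delta\zeta}{gT}\Big)^{2/3}\Big\}.$$

On a ring, every such $W$ has $g\le2\pi^2/n^2$, as one sees by testing on the first Fourier mode.

The compressors below satisfy $\mathbb E\,C_t^{(i)}(z)=z$ for each fixed $z$, which is the unbiasedness condition of [1]. Their coins are dependent, so they are not unbiased given the past. Theorem 1 shows that this is necessary.

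**Assumption 2 (Network).** $B$ is an irreducible stochastic matrix with zero diagonal, supported on the edges of the network. It satisfies $d_iB_{ij}=d_jB_{ji}$, where $d_i>0$ and $\sum_id_i=n$. The nonzero eigenvalues $\lambda_2,\dots,\lambda_n$ of $A=I-B$ are at least $\delta\in(0,1]$. A coloring $\chi:\{1,\dots,n\}\to\mathbb Z_k$ has $\chi(i)\ne\chi(j)$ whenever $B_{ij}>0$.

On a regular graph, one can take $d_i\equiv1$ and let $B$ be the normalized adjacency matrix. For a parameter $0<\beta\le\sqrt\delta/2$, we use
$$\omega=\frac2{1+2\beta},\qquad W=I-\frac\omega kA.\tag{2}$$
This is a nonnegative stochastic matrix with positive diagonal. It is symmetric when $d_i\equiv1$.

### 4.1 Staggered approach

> **Algorithm 1 (staggered sparsification).** Draw one shared $U$ uniformly from $\mathbb Z_k$. Run (1), with node $i$ firing coordinate $c$ at iteration $t$ if and only if $t\equiv\chi(i)+c+U\pmod k$.

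Each coin has success probability exactly $1/k$. Each message has at most $\lceil N/k\rceil$ entries and needs no indices. Let $K=\sum_{j\ge2}1/\lambda_j$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Under Assumptions 1 and 2 with $d_i\equiv1$, run Algorithm 1 with $\gamma=c_0\omega\beta^2/(k^{3/2}L)$. For every $T$ divisible by $k$,*
$$\frac1T\sum_{t<T}\mathcal E_t\lesssim\frac{k^{3/2}L\Delta}{\beta T}+\frac{k\sigma^2}{n}\big(\beta+K\beta^3\big)+\frac{\beta^4\zeta^2}{\delta^2}+\frac{k\beta\zeta^2}{\delta T}.$$

Balancing the terms gives an explicit rate.

**Corollary 3.** *Treat $k$ as a constant and choose*
$$\beta=\min\Big\{\frac{\sqrt\delta}2,\ \Big(\frac{nL\Delta}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{nL\Delta}{K\sigma^2T}\Big)^{1/4},\ \Big(\frac{\delta^2L\Delta}{\zeta^2T}\Big)^{1/5}\Big\}.$$
*Then*
$$\frac1T\sum_{t<T}\mathcal E_t\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{K\sigma^2}n\Big)^{1/4}\Big(\frac{L\Delta}T\Big)^{3/4}+\Big(\frac\zeta\delta\Big)^{2/5}\Big(\frac{L\Delta}T\Big)^{4/5}+\frac{L\Delta+\zeta^2}{\sqrt\delta\,T}.$$

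**Linear speedup.** The transient time is the number of iterations after which the first term dominates, with $L,\Delta,\sigma,\zeta$ fixed. Here it is $O(nK+n^{5/3}\delta^{-4/3})$. The bound for CEDAS at a constant compression level is $O(n^3\delta^{-4})$ [6], although CEDAS allows arbitrary unbiased compressors and needs no heterogeneity bound. On a ring $K\asymp n^2$, so our transient time is $O(n^{13/3})$, and $O(n^3)$ if $\zeta=0$. The bounds for CEDAS and uncompressed DSMT on a ring are $O(n^{11})$ and $O(n^{11/3})$ [6, 8].

**Comparison with D-PSGD.** For $\sigma=0$, the exponent of $T$ improves from $2/3$ to $4/5$, even on two nodes. The two methods have the same fixed points, whose bias is proportional to $\gamma$. Staggering approaches them with an effective step of order $\gamma/\beta$, so a much smaller $\gamma$ suffices.

### 4.2 Burst approach

Let $k=2$, and group the iterations into consecutive pairs. Every node fires every coordinate exactly once per pair, in one of two patterns:

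- In a **sweep**, node $i$ fires $c$ when $t\equiv\chi(i)+c+U\pmod2$.
- In a **burst**, every node fires $c$ when $t\equiv c+U\pmod2$.

Set $\tau=\omega-1$ and $\mu=1-2\omega$. Consider the difference between the mean models of the two color classes. A sweep multiplies it by $\tau^2$ and adds a multiple of the average gradient. A burst multiplies it by $\mu$, where $|\mu|\geq 2$. This difference can therefore accumulate a minibatch, which bursts then amplify. As a result, $\gamma$ can be made so small that its bias is negligible.

Let $C_0$ be a sufficiently large absolute integer, and put
$$\beta=\frac{\sqrt\delta}6,\qquad \ell=\Big\lceil\ln\Big(\frac{nT}{\delta\, d_{\min}}\Big(2+\frac{\sigma^2+\zeta^2}{L\Delta}\Big)\Big)\Big\rceil,$$
$$m=\lceil\ell/\beta\rceil,\qquad j=2C_0\ell,\qquad m'=\lceil20j/\beta\rceil.$$

> **Algorithm 2 (staggered sparsification with bursts).** Draw one shared fair bit $U$. Run (1), repeating the following epoch.
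>
> 1. *Warm up.* Perform $m'$ sweeps.
> 2. *Gather.* Set $\phi=1$ and repeat $m$ times: perform a sweep and set $\phi\leftarrow\tau^2\phi$; if now $\phi\le\mu^{-2}$, perform two bursts and set $\phi\leftarrow\mu^2\phi$.
> 3. *Amplify.* Perform $j$ bursts.
> 4. *Settle.* Perform $m'$ sweeps.
>
> Node $i$ outputs its model $\hat x^{(i)}$ at the start of a uniformly random completed epoch, or $x_0$ if no epoch is completed.

The schedule is fixed in advance, and every coin is fair.

**Theorem 4.** *Under Assumptions 1 and 2 with $k=2$, run Algorithm 2 for $T$ iterations with the constant step size given in (13). Every node satisfies*
$$\mathbb E\|\nabla f(\hat x^{(i)})\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\ell\,L\Delta}{\sqrt\delta\,T}.$$

Every connected graph contains a suitable bipartite subgraph.

**Corollary 5.** *Every connected graph of diameter $D$ admits $B,d,\chi$ satisfying Assumption 2 with $k=2$, $\delta=1/(2D^2)$ and $d_{\min}\ge1/(2D)$. For this choice,*
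$$\mathbb E\|\nabla f(\hat x^{(i)})\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\ell\,DL\Delta}{T}.$$

**Linear speedup and optimality.** The leading term has no logarithm, and the transient time is $O(n\ell^2/\delta)$. Heterogeneity enters only through $\ell$. By [9, Theorem 1], for every $n$ and $D<n$ there are a graph of diameter $D$ and a problem on which zero-respecting algorithms with one sample per node per iteration need
$$\Omega\big(L\Delta\sigma^2/(n\varepsilon^2)+DL\Delta/\varepsilon\big)$$
iterations to reach $\mathbb E\|\nabla f\|\le\sqrt\varepsilon$. That problem class places no bound on $\zeta$. Corollary 5 matches this expression up to the factor $\ell$ in the second term.

**Comparison between the two approaches.** Algorithm 1 is simple and controls the average over all iterates. Algorithm 2 has the better rate, but it controls only the models at epoch boundaries. It also amplifies polynomially small quantities, and we analyze it in exact arithmetic. Its role is to show how much the timing of coordinates can achieve.

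## 5 Conclusion

Lossless communication is not the best choice for DCD-PSGD. With coupled coins, its own sparsifier improves the dependence on both the spectral gap and the accuracy, and brings the method within a logarithm of the general lower bound. The schedules require a common clock, a coloring and tuned parameters, and we report no experiments. It remains open whether the logarithm in Theorem 4 can be removed, and whether a schedule of bounded period can beat the exponent $4/5$.

---

# Supplemental Materials: Proofs

**Proof organization.** Section A analyzes one sweep. Sections B and C prove the results for Algorithms 1 and 2. Section D proves Theorem 1.

**Notations.** In Sections A–C we condition on $U$. All second moments are then finite by Assumption 1. On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=\sum_id_iu_iv_i$, with norm $\|\cdot\|$ and adjoint $*$. Write
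$$\bar v=\frac{\langle\mathbf 1,v\rangle}n,\qquad\|v\|_A^2=\langle v,Av\rangle=\frac12\sum_{i,l}d_iB_{il}(v_i-v_l)^2\le2\|v\|^2.$$

A *pass* is a block of $k$ iterations. In Algorithm 1, every pass is called a sweep. The matrix $X_s\in\mathbb R^{n\times N}$ has as rows the models at the start of pass $s$. Operators act column by column, and squared norms are summed over columns. For $y\in\mathbb R^N$, the matrix $\mathbf 1y$ has all rows equal to $y$, and $\nabla F(y)$ has rows $\nabla f_i(y)$.

## A General bounds for a sweep

Let $(G_s)_{ic}$ be the stochastic gradient entry that node $i$ uses when it fires $c$ in pass $s$. Put $(u_s)_{ic}=(G_s)_{ic}/d_i$ and $h=k\gamma/\omega$.

Fix a coordinate. Split $B=B_-+B_+$, where $B_-$ contains the entries $B_{il}$ for which $l$ fires before $i$ in a sweep. Neighbors never fire together in a sweep, and $B_+=B_-^*$. By (1) and (2), a sweep maps the column $x$ to
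$$x^+=x-\omega(x-B_-x^+-B_+x+hu).$$
Equivalently,
$$M(x^+-x)=-Ax-hu,\qquad M=\omega^{-1}I-B_-,\qquad M+M^*=A+2\beta I.\tag{3}$$
In particular $\|M^{-1}\|\le1/\beta$. Define
$$P=I-M^{-1}A,\qquad\pi=M^*\mathbf 1,\qquad\mathsf y(x)=\frac{\langle\pi,x\rangle}{n\beta},\qquad Jx=x-\mathsf y(x)\mathbf 1.$$
Then $\mathsf y(\mathbf 1)=1$, $\mathsf y(Px)=\mathsf y(x)$, $\mathsf y(M^{-1}b)=\bar b/\beta$ and $JP=PJ$. These objects depend on the coordinate $c$ only through $c\bmod k$. Each column is acted on by its own version.

During pass $s$, each entry of a model equals the corresponding entry of $X_s$ or $X_{s+1}$. Hence, for any $y$,
$$G_s=\nabla F(y)+E_s(y)+\Xi_s,\qquad\|E_s(y)\|_F^2\le kL^2\big(\|X_s-\mathbf 1y\|_F^2+\|X_{s+1}-\mathbf 1y\|_F^2\big).\tag{4}$$
Here $\Xi_s$ is the sampling noise, which has mean zero given the history before pass $s$. For fixed $c$, the entries $(\Xi_s)_{ic}$ are uncorrelated over $(s,i)$. For fixed $(s,i)$, their variances sum to at most $\sigma^2$ over each residue class of $c$.

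**Lemma 6.** *Every $v\in\mathbb R^n$ satisfies*
$$|\mathsf y(v)-\bar v|\le\frac{\|v\|_A}{2\beta\sqrt n}.\tag{5}$$
*On the range of $J$ there is a quadratic form $V$ with $\beta^2\|w\|^2\le V(w)\le3\|w\|_A^2$ such that $M(x^+-x)=-Ax-b$ implies*
$$V(Jx^+)\le(1-\beta/9)\,V(Jx)+4\|b\|^2/\beta.\tag{6}$$

*Proof.* Let $\Lambda=\operatorname{diag}(\pi)$ and $Q=M^*-\Lambda$, so that $(Qv)_i=\sum_l(B_+)_{il}(v_i-v_l)$. The $i$th entry of $(A-2Q)v$ has the form $\sum_l\pm B_{il}(v_i-v_l)$. By Cauchy–Schwarz,
$$\|Qv\|\le\|v\|_A,\qquad\|(A-2Q)v\|\le\sqrt2\|v\|_A.$$
Pairing $(M+M^*)v$ with $\mathbf 1$ gives $2\langle\pi,v\rangle+\langle\mathbf 1,Qv\rangle=2\beta n\bar v$. This proves (5).

If $\mathsf y(w)=0$, then (5) and the spectral gap give
$$\beta^2\|w\|^2\le(\beta^2/\delta+1/4)\|w\|_A^2\le\tfrac12\|w\|_A^2.$$
Define
$$V(w)=\|w\|_A^2+\beta\langle w,\Lambda w\rangle=(1+\beta/2)\|w\|_A^2+\beta^2\|w\|^2-\beta\langle w,Qw\rangle.$$
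The last term has absolute value at most $\|w\|_A^2/\sqrt2$. This gives both bounds on $V$.

Now set $q=x^+-x$, $w=Jx$, $w^+=Jx^+$ and $v=(w+w^+)/2$. The step reads $Mq=-Av+\frac12Aq-b$. Pairing it with $q$ gives
$$\|w^+\|_A^2-\|w\|_A^2=-2\beta\|q\|^2-2\langle b,q\rangle.\tag{7}$$
The vectors $q$ and $w^+-w$ differ by a multiple of $\mathbf 1$, and $\langle\Lambda v,\mathbf 1\rangle=0$. Pairing the step with $v$ therefore gives
$$\langle w^+,\Lambda w^+\rangle-\langle w,\Lambda w\rangle=2\langle\Lambda v,q\rangle=-2\|v\|_A^2+\langle(A-2Q)v,q\rangle-2\langle b,v\rangle.$$
With $\mathcal D=\|q\|^2+\|v\|_A^2$, we obtain
$$\begin{aligned}V(w^+)-V(w)&=-2\beta\mathcal D+\beta\langle(A-2Q)v,q\rangle-2\langle b,q+\beta v\rangle\\&\le-\beta\mathcal D+2\|b\|\sqrt{2\mathcal D}\ \le\ -\tfrac\beta2\mathcal D+4\|b\|^2/\beta.\end{aligned}$$
Finally, $\|w\|_A\le\|v\|_A+\|q\|/\sqrt2$, so $V(w)\le\frac92\mathcal D$. This proves (6). ∎

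**Lemma 7.** *If $d_i\equiv1$, then*
$$\sum_{t\ge0}\|JP^tM^{-1}\|_F^2\le\frac1{2\beta}\Big(K+\frac1{4\beta^2}\Big).$$

*Proof.* Let $\tilde P=I-M^{-\top}A$, the sweep in the reverse order. For $z\in\mathbb R^n$ we have $J^\top z\perp\mathbf 1$. Thus $J^\top z=Ax$ with $x=A^\dagger J^\top z$, and
$$(JP^tM^{-1})^\top z=\tilde P^tM^{-\top}Ax=\tilde P^tx-\tilde P^{t+1}x.$$
By (7) for the reverse sweep, the squared norms of these vectors sum to at most $\|x\|_A^2/(2\beta)$. Summing over an orthonormal basis of vectors $z$ gives the bound $\operatorname{tr}(JA^\dagger J^\top)/(2\beta)$.

Let $\psi_l$ be orthonormal eigenvectors of $A$. The trace equals $K+n\sum_{l\ge2}\mathsf y(\psi_l)^2/\lambda_l$. The last sum is the squared norm of the functional $\mathsf y$ on $(\mathbf 1^\perp,\|\cdot\|_A)$. By (5), it is at most $1/(4\beta^2n)$. ∎

**Lemma 8.** *Suppose $y_{s+1}=y_s-\eta(\nabla f(y_s)+r_s+\nu_s)$, where $y_0$ is deterministic, $\mathbb E[\nu_s\mid y_s]=0$ and $\eta L\le1/6$. Then*
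$$\frac1S\sum_{s<S}\mathbb E\|\nabla f(y_s)\|^2\le\frac{4(f(y_0)-f^*)}{\eta S}+\frac1S\sum_{s<S}\big(3\mathbb E\|r_s\|^2+6L\eta\,\mathbb E\|\nu_s\|^2\big).$$

*Proof.* Smoothness and Young's inequality give
$$\mathbb Ef(y_{s+1})\le\mathbb E\Big[f(y_s)-\tfrac\eta2\|\nabla f(y_s)\|^2+\tfrac\eta2\|r_s\|^2+\tfrac{3L\eta^2}2\big(\|\nabla f(y_s)\|^2+\|r_s\|^2+\|\nu_s\|^2\big)\Big].$$
Use $3L\eta/2\le1/4$ and sum over $s$. ∎

## B Analysis for Algorithm 1

**Proof of Theorem 2.** Put $S=T/k$, $\hat L=\sqrt kL$, $\hat\sigma^2=k\sigma^2$ and $\eta=h/\beta$. Then $\hat L\eta=c_0\beta$ and $\hat Lh=c_0\beta^2$. Hidden constants do not depend on $c_0\le1/3$ until it is fixed in Step 3.

*Step 1: subtract the displacement caused by heterogeneity.* Let $H(p)=\nabla F(p)-\mathbf 1\nabla f(p)$. Its columns are orthogonal to $\mathbf 1$, it is $\sqrt nL$-Lipschitz, and $\|H(p)\|^2\le n\zeta^2$. Starting from $p_0=x_0$, define
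$$X_s'=X_s+hA^\dagger H(p_s),\qquad y_s=\mathsf y(X'_s),\qquad w_s=JX_s',$$
$$e_s=y_s-p_s,\qquad p_{s+1}=p_s+\beta e_s.$$
All of these are determined before pass $s$. By (3) and (4),
$$X'_{s+1}=PX_s'-hM^{-1}\big(\mathbf 1\nabla f(y_s)+R_s+\Xi_s\big)+\Phi_s,\tag{8}$$
where
$$R_s=E_s(y_s)+H(y_s)-H(p_s),\qquad\Phi_s=hA^\dagger\big(H(p_{s+1})-H(p_s)\big).$$
Because $p_s$ moves slowly,
$$\|\Phi_s\|_A\le h\sqrt nL\beta\|e_s\|/\sqrt\delta\le\tfrac12h\sqrt nL\|e_s\|.\tag{9}$$
Applying $\mathsf y$ to (8) and using (5) gives
$$y_{s+1}=y_s-\eta(\nabla f(y_s)+r_s+\nu_s),\qquad\|r_s\|\le\frac{\|R_s\|}{\sqrt n}+\frac L4\|e_s\|,\tag{10}$$
where $\nu_s=\bar\Xi_s$ and $\mathbb E\|\nu_s\|^2\le\hat\sigma^2/n$. The initial values satisfy $\|w_0\|_A^2\le h^2n\zeta^2/\delta$ and $\|e_0\|^2\le\eta^2\zeta^2/(4\delta)$.

*Step 2: bound the deviations.* Define
$$\mathcal G=\frac1S\sum_{s<S}\mathbb E\|\nabla f(y_s)\|^2,\qquad\mathcal R=\frac1S\sum_{s<S}\mathbb E\Big(\frac{\|R_s\|^2}n+\hat L^2\|e_s\|^2\Big),$$
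$$\mathcal Z=\frac{\hat L^2}S\sum_{s\le S}\mathbb E\Big(\frac{\|w_s\|^2}n+\|e_s\|^2\Big),\qquad\Theta=\frac{\hat\sigma^2}n(\beta+K\beta^3)+\frac{\beta^4\zeta^2}{\delta^2}+\frac{\beta\zeta^2}{\delta S}.$$
Apply $J$ to (8). By linearity, $w_s$ is the sum of four responses. We bound $\sum_{s\le S}\mathbb E\|\cdot\|^2$ for each.

- The response to $w_0$ contributes $O(h^2n\zeta^2/(\beta^3\delta))$, by (6) with $b=0$.
- The response to $b_s=h(\mathbf 1\nabla f(y_s)+R_s)$ contributes at most $36\beta^{-4}\sum_{s<S}\mathbb E\|b_s\|^2$, by summing (6).
- The response to $\Phi_s$ contributes $O(\beta^{-4}\sum_{s<S}\mathbb E\|\Phi_s\|_A^2)$. This follows from Young's convolution inequality, since $P$ contracts the norm $\sqrt V$ by the factor $1-\beta/18$.
- The response to $\Xi_s$ contributes $O(Sh^2\hat\sigma^2\beta^{-1}(K+\beta^{-2}))$. Here we use that the noise entries in a column are uncorrelated, and apply Lemma 7 to each of the $k$ residue classes.

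With (9), these bounds give
$$\sum_{s\le S}\mathbb E\|w_s\|^2\lesssim\frac{h^2n\zeta^2}{\beta^3\delta}+\frac{h^2nS}{\beta^4}(\mathcal G+\mathcal R)+\frac{Sh^2\hat\sigma^2}\beta(K+\beta^{-2}).$$
Next, $e_{s+1}=(1-\beta)e_s+(y_{s+1}-y_s)$. Since the $\nu_s$ are martingale differences, the same decomposition and (10) give
$$\sum_{s\le S}\mathbb E\|e_s\|^2\lesssim\frac{\eta^2\zeta^2}{\beta\delta}+\frac{\eta^2S}{\beta^2}(\mathcal G+\mathcal R)+\frac{S\eta^2\hat\sigma^2}{n\beta}.$$
Consequently,
$$\mathcal Z\lesssim c_0^2(\mathcal G+\mathcal R)+\Theta.\tag{11}$$

*Step 3: close the inequalities.* Let
$$\mathcal Y=\frac{\hat L^2}{nS}\sum_{s<S}\mathbb E\big(\|X_s-\mathbf 1y_s\|^2+\|X_{s+1}-\mathbf 1y_s\|^2\big).$$
We have $X_s-\mathbf 1y_s=w_s-hA^\dagger H(p_s)$. Together with (10), this yields
$$\mathcal Y\lesssim\mathcal Z+\frac{\hat L^2h^2\zeta^2}{\delta^2}+\hat L^2\eta^2\Big(\mathcal G+\mathcal R+\frac{\hat\sigma^2}n\Big).$$
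By (4), $\mathcal R\lesssim\mathcal Y+\mathcal Z$. For small enough $c_0$, these two inequalities and (11) imply
$$\mathcal R+\mathcal Y+\mathcal Z\lesssim c_0^2\mathcal G+\Theta.\tag{12}$$

Smoothness and $\|\nabla f(x_0)\|^2\le2L\Delta$ give $f(y_0)-f^*\le2\Delta+L\|e_0\|^2$. Lemma 8 now yields $\mathcal G\lesssim\Delta/(\eta S)+\mathcal R+\Theta$. Fix $c_0$ small enough to absorb the term $c_0^2\mathcal G$ from (12). Then
$$\mathcal G+\mathcal Y\lesssim\frac{\hat L\Delta}{\beta S}+\Theta.$$
By the observation preceding (4), $\frac1T\sum_{t<T}\mathcal E_t\le2\mathcal G+2\mathcal Y$. ∎

**Proof of Corollary 3.** With the stated $\beta$, each of $\sigma^2\beta/n$, $\sigma^2K\beta^3/n$ and $\beta^4\zeta^2/\delta^2$ is at most $L\Delta/(\beta T)$. Also $\beta\zeta^2/(\delta T)\le\zeta^2/(\sqrt\delta T)$. Bound $1/\beta$ by the sum of the reciprocals of the four candidates. ∎

## C Analysis for Algorithm 2

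Since $\beta\le1/6$, we have $1/2\le\tau<1$ and $2\le|\mu|<3$. Put $\theta=|\mu|^{-j}$, and recall that $j$ is even.

Number the passes of an epoch from $0$. Let amplification begin with pass $r_1$ and settling with pass $r_2=r_1+j$. Put $\kappa_r=\tau^2$ for a sweep and $\kappa_r=\mu$ for a burst. Define
$$a_r=\theta\prod_{r<r'<r_2}\kappa_{r'}\quad(-1\le r<r_2),\qquad a=\sum_{0\le r<r_2,\ r\text{ a sweep}}a_r.$$

During gathering, $\phi\in(\mu^{-2},1]$ before each sweep, because $\mu^2\tau^2\ge1$. The running product of the $\kappa_r$ in this phase therefore has absolute value in $[1/36,1]$. It is positive after each sweep and at the end of the phase. It follows that:

- $0<a_r\le\tau^{2(m'-1-r)}$ for $-1\le r<m'$, and in particular $a_{-1}\le\tau^{2m'}\le\theta$;
- $a_r\in[1/36,36]$ for gathering sweeps, and $|a_r|\le36$ for the at most $2m$ gathering bursts;
- $|a_{r_1+l}|=|\mu|^{-l-1}$ for $0\le l<j$.

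Hence $a\ge m/36$ and $\sum_ra_r^2\lesssim m$. If the gathering phase has $b$ bursts, then $|\mu|^b\le\tau^{-2m}\le e^{14\ell}$.

An epoch has $O(C_0m)$ iterations. Let $S$ be the number of completed epochs. If $S=0$, Theorem 4 follows from $\|\nabla f(x_0)\|^2\le2L\Delta$. Otherwise choose
$$\eta=\min\Big\{\frac1{6L},\sqrt{\frac{nm\Delta}{L\sigma^2S}}\Big\},\qquad\gamma=\frac{2\beta\theta\eta}{\omega a}.\tag{13}$$

**Convention.** The symbol $\mathsf P$ denotes a factor $(C_0e^\ell)^C$. The exponent $C$ is absolute, may change between occurrences, and does not depend on $C_0$. The epoch length and the quantities $n$, $T$, $1/\beta$, $1/d_{\min}$ and $(\sigma^2+\zeta^2)/(L\Delta)$ are all at most $\mathsf P$. Since $\theta\le4^{-C_0\ell}$, a large enough $C_0$ ensures $\mathsf P\theta^{1/2}\le1/2$ for each of the finitely many such factors below. By (13),
$$h\le\mathsf P\theta\eta,\qquad hL\le\mathsf P\theta.$$

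Write $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$. Let $X^{e}$ be the state at the start of epoch $e$, and put
$$y^e=\mathsf y(X^e),\qquad\Gamma=\sigma+\zeta+\max_{e<S}[\![\nabla f(y^e)]\!].$$
The next lemma says that an epoch performs one step of minibatch SGD.

**Lemma 9.** *For every $e<S$, we have $[\![JX^e]\!]\le\theta^{-1/2}h\Gamma$ and*
$$y^{e+1}=y^e-\eta\big(\nabla f(y^e)+r^e+\nu^e\big),$$
*where $[\![r^e]\!]\le\mathsf P\theta^{1/2}\Gamma$, $\mathbb E[\nu^e\mid X^e]=0$ and $[\![\nu^e]\!]^2\lesssim\sigma^2/(nm)$.*

*Proof.* We have $JX^0=0$. Assume the first claim for epoch $e$. Write $y=y^e$, let $X_r$ be the state before pass $r$ of this epoch, and put $\rho_r=[\![X_r-\mathbf 1y]\!]$.

*Step 1: linear estimates.* A sweep maps $X$ to $PX-hM^{-1}u$. A burst maps it to $(I-\omega A)X-\omega hu$. Both linear parts fix $\mathbf 1$. By (4),
$$[\![E_r(y)]\!]\le\mathsf PL(\rho_r+\rho_{r+1}),\qquad[\![u_r]\!]\le\mathsf P(\Gamma+L\rho_r+L\rho_{r+1}).\tag{14}$$

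By (7), $P$ does not increase $\|\cdot\|_A$. The matrix $I-\omega A$ increases it by a factor of at most $|\mu|$. Each of these matrices moves $x$ by at most $\mathsf P\|x\|_A$. Summing the displacements shows that a product of consecutive linear parts within an epoch, containing $b$ bursts, has norm at most $\mathsf P|\mu|^b$. Lemma 6 also gives
$$\|JP^t\|\le\sqrt6\,\beta^{-1}e^{-\beta t/18},\qquad\text{so}\qquad\|JP^{m'}\|\le\mathsf P\theta.\tag{15}$$

*Step 2: size of the iterates.* Unroll the first two phases and use (14). This gives
$$\max_{r\le r_1}\rho_r\le\mathsf P\rho_0+\mathsf Ph\Big(\Gamma+L\max_{r\le r_1}\rho_r\Big).$$
Since $\mathsf PhL\le1/2$, the maximum is at most $\mathsf P\theta^{-1/2}h\Gamma$. Thus, for $r<r_1$,
$$[\![E_r(y)]\!]\le\mathsf P\theta^{1/2}\Gamma,\qquad[\![u_r]\!]\le\mathsf P\Gamma.\tag{16}$$
The initial deviation is $X_0-\mathbf 1y=JX_0$, and the warm-up multiplies it by $P^{m'}$. Unrolling again with (15) gives
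$$\rho_{r_1}\le\mathsf P\theta\rho_0+\mathsf Ph\Gamma\le\mathsf Ph\Gamma.$$

For amplification, let $\hat\rho=\max_{0\le l\le j}|\mu|^{-l}\rho_{r_1+l}$. Unrolling gives $\hat\rho\le\mathsf Ph\Gamma+\mathsf PhL\hat\rho$, so $\hat\rho\le\mathsf Ph\Gamma$. Thus, for $0\le l<j$,
$$[\![E_{r_1+l}(y)]\!]\le\mathsf P\theta|\mu|^l\Gamma,\qquad[\![u_{r_1+l}]\!]\le\mathsf P\Gamma.\tag{17}$$

Settling starts from $\rho_{r_2}\le\mathsf Ph\Gamma/\theta$. The same absorption argument gives $\rho_r\le\mathsf Ph\Gamma/\theta$ throughout this phase. By (14), again $[\![u_r]\!]\le\mathsf P\Gamma$. Now (15) yields
$$[\![JX^{e+1}]\!]\le\mathsf P\theta\rho_{r_2}+\mathsf Ph\Gamma\le\mathsf Ph\Gamma\le\theta^{-1/2}h\Gamma.$$
This closes the induction.

*Step 3: the net move.* Fix a column $x$. Each color class has total $d$-weight $n/2$. Let $\alpha_1$ and $\alpha_2$ be the weighted means of $x$ over the classes that fire first and second in a sweep. Put $\tilde x=(\alpha_2-\alpha_1)/2$, and define $\tilde u$ in the same way. The vector $\pi$ equals $\beta-\frac12$ on the first class and $\beta+\frac12$ on the second, so
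$$\mathsf y(x)=\bar x+\frac{\tilde x}{2\beta}.\tag{18}$$

A sweep acts on the class means by
$$\alpha_1^+=\alpha_1+\omega(\alpha_2-\alpha_1)-\omega h(\bar u-\tilde u),\qquad\alpha_2^+=\alpha_2+\omega(\alpha_1^+-\alpha_2)-\omega h(\bar u+\tilde u).$$
A burst acts in the same way, with $\alpha_1$ replacing $\alpha_1^+$ in the second equation. In both cases,
$$\tilde x_{r+1}=\kappa_r\tilde x_r-\frac h2\big[(1-\kappa_r)\tilde u_r+\omega^2\iota_r\bar u_r\big],$$
where $\iota_r=1$ for a sweep and $\iota_r=0$ for a burst.

Let $u^\circ$ have rows $\nabla f_i(y)/d_i$, so that $\bar u^\circ=\nabla f(y)$. Put $q_r=u_r-u^\circ$ and $v_r=\tilde X_r+\frac h2\tilde u^\circ$. Solving the recursion gives
$$\theta v_{r_2}=a_{-1}v_0-\frac{h\omega^2a}2\nabla f(y)-\frac h2\sum_{0\le r<r_2}a_r\big[(1-\kappa_r)\tilde q_r+\omega^2\iota_r\bar q_r\big].\tag{19}$$

By Step 2, $[\![\bar X_{r_1}-y]\!]\le\mathsf Ph\Gamma$. Each amplifying burst changes $\bar X$ by $-\omega h\bar u_r$. Each settling sweep changes $\mathsf y(X)$ by $-h\bar u_r/\beta$. Hence (18) gives
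$$\Big[\!\!\Big[y^{e+1}-y-\frac{v_{r_2}}{2\beta}\Big]\!\!\Big]\le\mathsf Ph\Gamma\le\eta\,\mathsf P\theta\Gamma.\tag{20}$$

Divide (19) by $2\beta\theta$. By (13), the coefficient of $\nabla f(y)$ becomes $-\eta$. Split $q_r$ into its parts coming from $\Xi_r$ and $E_r(y)$, and let $-\eta\nu^e$ be the total contribution of the $\Xi_r$. Each coordinate of $\nu^e$ is a combination of uncorrelated noise entries, with deterministic coefficients of size $O(|a_r|/(an))$. It is therefore conditionally centered, and
$$[\![\nu^e]\!]^2\lesssim\frac{\sigma^2}{n}\cdot\frac{\sum_ra_r^2}{a^2}\lesssim\frac{\sigma^2}{nm}.$$

The remaining terms form $-\eta r^e$. By (16) and (17), $|a_r|\,[\![E_r(y)]\!]\le\mathsf P\theta^{1/2}\Gamma$ for all $0\le r<r_2$. Also $a_{-1}[\![v_0]\!]/h\le\mathsf P\theta^{1/2}\Gamma$. Together with (20), these give $[\![r^e]\!]\le\mathsf P\theta^{1/2}\Gamma$. ∎

**Proof of Theorem 4.** Let $\mathcal G=\frac1S\sum_{e<S}\mathbb E\|\nabla f(y^e)\|^2$. Then $\Gamma^2\le3(\sigma^2+\zeta^2+S\mathcal G)$. By the choice of $C_0$,
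$$\mathsf P\theta\Gamma^2\le\tfrac16\big(L\Delta/S+\mathcal G\big).$$
Since $y^0=x_0$, Lemmas 8 and 9 imply
$$\mathcal G\lesssim\frac\Delta{\eta S}+\frac{L\eta\sigma^2}{nm}\lesssim\frac{L\Delta}S+\sqrt{\frac{L\Delta\sigma^2}{nmS}}.$$
By the first claim of Lemma 9, $\mathbb E\|\nabla f(\hat x^{(i)})\|^2\le2\mathcal G+\mathsf P\theta\Gamma^2$. Finally, $mS\asymp T$ and $m\asymp\ell/\sqrt\delta$. ∎

**Proof of Corollary 5.** Take a breadth-first spanning tree with root $o$, and color the nodes by the parity of their depth. For $v\ne o$, let $c_v$ be the size of the subtree $\mathcal T_v$ rooted at $v$. Give the edge from $v$ to its parent the weight $c_v$.

Let $B$ be the random walk with these weights, and let $d$ be proportional to the weighted degree. We have $\deg(v)=2c_v-1$ for $v\ne o$. All degrees are at least $1$ and sum to at most $2nD$, so $d_{\min}\ge1/(2D)$.

Write $\partial_u=x_u-x_{\mathrm{parent}(u)}$. Each node of $\mathcal T_u$ has at most $D$ ancestors in $\mathcal T_u$, counting itself. Thus $\sum_{v\in\mathcal T_u}c_v\le Dc_u$. Cauchy–Schwarz along paths to the root gives
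$$\sum_v\deg(v)(x_v-x_o)^2\le2D\sum_{u\ne o}\partial_u^2\sum_{v\in\mathcal T_u}c_v\le2D^2\sum_{u\ne o}c_u\partial_u^2.$$
Replacing $x_o$ on the left by the weighted mean can only decrease that side. Hence every nonzero eigenvalue of $A$ is at least $1/(2D^2)$. ∎

## D Why independent compression cannot accelerate

**Proof of Theorem 1.** Choose $\psi\perp\mathbf 1$ with $W\psi=(1-g)\psi$ and $\frac1n\sum_i\psi_i^2=1$. Set
$$L_1=L,\qquad L_2=\min\Big\{L,\frac1{2\gamma T}\Big\},\qquad L_3=\min\Big\{L,\frac1{4\gamma}\Big\}.$$
On $\mathbb R^3$, define
$$f_i(x)=\frac12\sum_{c=1}^3L_cx_c^2-\zeta\psi_ix_3,$$
and start at $(\sqrt{\Delta/L_1},\sqrt{\Delta/L_2},0)$. Assumption 1 holds with $\sigma=0$, and the initial gap is $\Delta$.

The gradients are affine and the compressor is unbiased given the past. The expected iterates therefore follow uncompressed D-PSGD. With $\kappa=\gamma L_3\le1/4$, Jensen's inequality gives
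$$\mathcal E_t\ge L\Delta(1-\gamma L)^{2t}+L_2\Delta(1-\gamma L_2)^{2t}+\zeta^2\Big(\frac\kappa{g+\kappa}\Big)^2\big(1-(1-g-\kappa)^t\big)^2.$$
At $t=0$, the first term is $L\Delta$. For $1\le t\le T$, there are three cases.

1. If $\gamma L>1/4$, then $\kappa=1/4$ and $|1-g-\kappa|\le3/4$. The third term is at least $\zeta^2/400$.
2. If $\gamma L=\kappa$ and $t\le1/\kappa$, the first term is at least $(3/4)^8L\Delta$.
3. If $\gamma L=\kappa$ and $t>1/\kappa$, then $L_2=1/(2\gamma T)$ and $|1-g-\kappa|^t\le(1-\kappa)^t\le e^{-1}$. Hence
$$\mathcal E_t\gtrsim\frac{L\Delta}{\kappa T}+\zeta^2\min\Big\{1,\frac{\kappa^2}{g^2}\Big\}.$$
For $\kappa\ge g$, the right side is at least $\zeta^2$. For $\kappa<g$, it is at least $(L\Delta\zeta/(gT))^{2/3}$ by the weighted AM–GM inequality. ∎
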